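# Resolution of CKA Maps in Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Heatmaps of Centered Kernel Alignment (CKA) between layers are a standard way of looking inside neural networks. Davari et al. (2023) trained networks to display pictures in these maps with little loss of accuracy. We ask how sharp such a picture can be when widths, kernels and data are unrestricted, and we answer the question for every convex picture. With $L$ layers on each axis, the reciprocal of the best contrast is $(\lambda+o(1))\ln L$. The constant is quantized: $\lambda=\frac{2}{\pi q}\cot\frac{\pi}{2q}$, where $q\in\{1,2,\dots,\infty\}$ is determined by a point bouncing horizontally and vertically inside the picture. At a small fixed contrast $c$, a map resolves about $e^{1/(\lambda c)}$ layers. At much larger depths, the least loss per entry stays near the reciprocal of this number. These results rest on a sharp asymptotic formula for the Schur multiplier norm of a discretized convex set. Its extreme nonzero constants are the $1/\pi$ of triangular truncation and the $4/\pi^2$ of the Dirichlet kernel.

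## 1 Introduction

As neural networks have grown deeper, comparing their internal representations has become a routine part of studying them. A common tool is the CKA map, which displays the similarity of many pairs of layers as an image (Kornblith et al., 2019). Conclusions are then drawn from the shapes in this image, such as the bright blocks of overparameterized models (Nguyen et al., 2021) or the patterns relating transformers to convolutional networks (Raghu et al., 2021).

Davari et al. (2023) showed that these shapes can be manipulated. By adding a target map to the training objective, they removed block structure and even drew comical pictures while nearly preserving accuracy. Their pictures resemble the targets without matching them. Some of the mismatch is the price of keeping the network accurate. It is natural to ask how much would remain if that requirement were dropped and the representations could be anything at all.

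In Sec. 3, Thm. 1 gives the best contrast at which any convex picture can be drawn, with the exact leading constant. Thm. 2 allows errors and gives the exponential rate of the least value of the map loss of Davari et al. Cor. 3 shows that a polygon keeps a fixed contrast at all depths only if it is made of blocks. In Sec. 4 we evaluate the constant for familiar shapes and construct the maps. One neuron per layer comes arbitrarily close to the asymptotically optimal contrast, and one subset translation per layer comes arbitrarily close to a fraction $2/\pi$ of it.

## 2 Background on CKA Maps and Related Work

**CKA maps.** Let $X_1,\dots,X_L$ and $Y_1,\dots,Y_L$ be representations of the same $n$ inputs. Their *CKA map* is the matrix $M_{ij}=\mathrm{CKA}(X_i,Y_j)$. The lists may come from two networks, or from one network, in which case $M$ is a block of its usual map. CKA is the cosine between two centered kernel matrices, so

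$$M_{ij}=\langle u_i,v_j\rangle\quad\text{for some unit vectors }u_i,v_j.\tag{1}$$

This also holds for the unbiased and minibatch estimators, since unbiased HSIC is an inner product of suitably centered matrices (Székely & Rizzo, 2014). Our impossibility results use only (1), and our constructions use only linear CKA. The results therefore hold whether or not the other variants are allowed.

**Recent CKA results.** Davari et al. (2023) proved that CKA is sensitive to *subset translations*, which move some of the examples by a common vector, and saw such translations emerge when optimizing a map. Yamins & Nayebi (2026) show that duplicating neurons can drive CKA to zero between networks computing the same function. The Euclidean structure (1) is used by Williams et al. (2021) and Xiong et al. (2026). We know of no earlier work on the resolution of a map.

**The factorization norm.** The norm $\gamma_2(A)$ is the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over all factorizations $A_{ij}=\langle u_i,v_j\rangle$. It equals the Schur multiplier norm. We use the following standard facts (Lee et al., 2008; Levene, 2014). The norm does not increase on passing to a submatrix, and is unchanged by transposing or by repeating or negating rows or columns. It is at most the largest Euclidean norm of a row. It is multiplicative under tensor products and takes the maximum over direct sums. With $\|\cdot\|_*$ the trace norm,

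$$\gamma_2(A)=\max_{\mu,\nu}\|\widetilde A\|_*,\qquad \widetilde A_{ij}=\sqrt{\mu_i\nu_j}\,A_{ij},\tag{2}$$

where $\mu,\nu$ range over probability vectors. A circulant $A$ of order $m$ has $\gamma_2(A)=\|A\|_*/m$ (Mathias, 1993).

**Known sharp constants.** The triangular matrix $T_m=(\mathbf 1[k\ge l])_{k,l\le m}$ has $\gamma_2(T_m)\sim\frac1\pi\ln m$ (Angelos et al., 1992; Mathias, 1993). Its margin and discrepancy are also known sharply (Forster et al., 2003; Srinivasan & Yehudayoff, 2023). An infinite Toeplitz band of width $m$ has norm asymptotic to $\frac4{\pi^2}\ln m$, the classical Lebesgue constant, by Bennett's (1977) description of Toeplitz multipliers. Parcet et al. (2023) show that triangular truncation is the local model for smooth transverse idempotent multipliers that are bounded on a Schatten class $S_p$, $1<p<\infty$, $p\neq2$.

For a convex picture other than an axis-parallel rectangle, comparison with $T_m$ places the constant between $1/\pi$ and $2/\pi$. Its value depends on how distant parts of the boundary interact, and to our knowledge it has not been determined before. The following result, close to ours in form, is an ingredient of our lower bound.

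> **Levene (2014, Thm. 4.2).** The $p\times p$ matrix with ones on its diagonal and superdiagonal, and zeros elsewhere, has $\gamma_2$ norm $\frac2{p+1}\cot\frac{\pi}{2(p+1)}$.

## 3 CKA map resolution for convex pictures

A *picture* is a compact set $\Omega\subset[0,1]^2$ with nonempty interior. At depth $L$ it gives the matrix

$$P_L(i,j)=\mathbf 1[(i/L,j/L)\in\Omega],\qquad 1\le i,j\le L.$$

For a $0/1$ matrix $P$, the *target* with background $t\in[0,1)$ and contrast $c\in(0,1]$ is

$$M^{t,c}_{ij}=t+(1-t)\,c\,P_{ij}.$$

Thus $c$ is the brightness of the picture on a color scale running from the background to perfect similarity. Let $c^*(P)$ be the supremum of those $c$ for which $M^{t,c}$ is a CKA map for some $t$. The widths and the number of inputs are unrestricted.

For convex $\Omega$, define a graph $G(\Omega)$. Its vertices are the horizontal and vertical lines that meet the interior of $\Omega$. Two lines are adjacent when they cross on $\partial\Omega$. Every vertex has degree at most two. A walk in this graph follows a point that moves horizontally and vertically in turn, changing direction at the boundary. This is the *chess billiard*, which John (1941) studied in connection with the wave equation.

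The *billiard order* $q(\Omega)$ is the least $q\ge1$ such that $G(\Omega)$ has no induced path on $2q$ vertices, or $\infty$ if there is no such $q$. It measures how long a trajectory can run before it stops or closes. Put

$$\lambda_q=\frac{2}{\pi q}\cot\frac{\pi}{2q},\qquad \lambda_\infty=\frac4{\pi^2}.$$

The numbers $\lambda_q$ increase from $\lambda_1=0$ to $\lambda_\infty$.

**Theorem 1.** *Let $\Omega$ be a convex picture of billiard order $q$. As $L\to\infty$,*

$$\frac1{c^*(P_L)}=\gamma_2(P_L)+O(1)=\begin{cases}\lambda_q\ln L+O(1),&q<\infty,\\[2pt](\lambda_\infty+o(1))\ln L,&q=\infty.\end{cases}$$

*Moreover, there is an absolute constant $C$ such that every convex picture and every $L\ge3$ satisfy*

$$\gamma_2(P_L)\le\frac4{\pi^2}\ln L+C\ln\ln L.\tag{3}$$

No smoothness or genericity is assumed. All proofs are in the appendix.

The billiard appears because of a competition for layers. Each short slanted piece of boundary is a copy of the triangular matrix and costs $\frac1\pi\ln L$. Two pieces at the same height, or above one another, must be drawn by the same layers. Following this relation produces a trajectory, and the pieces along it form the tensor product of a triangular matrix with a path or a cycle. The harder direction is to show that nothing else contributes, even when trajectories are dense, fold back or approach a closed orbit. For this we write the picture as an intersection form on its boundary and split it using $\sqrt{1-U}$, where $U$ is the billiard map.

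**Resolution under the map loss.** An optimizer need not match its target exactly. The least value of the map loss of Davari et al., per entry, is

$$\ell_L(c)=\inf_M\frac1{L^2}\sum_{i,j}\ln\cosh\big(M_{ij}-M^{t,c}_{ij}\big),$$

where $M$ ranges over CKA maps and the target is built from $P_L$.

**Theorem 2.** *Fix a convex picture of billiard order $q\ge2$, a background $t\in[\frac12,1)$ and $\varepsilon\in(0,1)$. Put $L_*=e^{1/(\lambda_qc)}$. For all sufficiently small $c$,*

$$\ell_L(c)=0\quad\text{for all }L\le L_*^{1-\varepsilon},\qquad L_*^{-1-\varepsilon}\le\ell_L(c)\le L_*^{-1+\varepsilon}\quad\text{for all }L\ge L_*^{1+\varepsilon}.$$

So $L_*$ is a resolution limit. On this exponential scale, nothing does better at large depth than drawing the picture with about $L_*$ layers and repeating them.

**Block structure.** The order of magnitude in Thm. 1 does not need convexity.

**Corollary 3.** *Let $\Omega$ be a polygon, not necessarily convex. If all its sides are horizontal or vertical, then $c^*(P_L)$ is bounded away from zero. Otherwise $c^*(P_L)=\Theta(1/\ln L)$.*

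## 4 Examples and Constructions

### 4.1 Billiard orders of familiar shapes

| Picture | $q$ | $\lambda_q$ |
|---|---|---|
| Axis-parallel rectangle | $1$ | $0$ |
| Disc, or right triangle with axis-parallel legs | $2$ | $1/\pi\approx0.318$ |
| Ellipse of correlation $1/2$ | $3$ | $2/(\sqrt3\,\pi)\approx0.368$ |
| Ellipse of correlation $1/\sqrt2$ | $4$ | $(1+\sqrt2)/(2\pi)\approx0.384$ |
| Triangle with no axis-parallel side | $\infty$ | $4/\pi^2\approx0.405$ |

The rectangle's graph has no edges, and the right triangle's graph is a matching. A triangle with no axis-parallel side has a vertex at a corner of its bounding box, and an infinite staircase trajectory converges to that vertex.

After translating and rescaling the axes, an ellipse has boundary $(\cos\theta,\cos(\theta-\alpha))$ with $0<\alpha<\pi$. Here $\cos\alpha$ is the correlation of a uniform point in the ellipse. The two billiard moves are $\theta\mapsto-\theta$ and $\theta\mapsto2\alpha-\theta$, which compose to a rotation by $2\alpha$. If $\alpha/\pi$ has denominator $q$ in lowest terms, then all but finitely many components of $G(\Omega)$ are $2q$-cycles, and the rest are shorter paths. The order is then $q$. If $\alpha/\pi$ is irrational, the order is infinite. The leading constant of an ellipse is therefore discontinuous at every rational $\alpha/\pi$ and continuous at every irrational one.

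### 4.2 Explicitly constructing the CKA map

**Proposition 4.** *Let $P$ be an $L\times L$ matrix of zeros and ones. Let $c\in(0,1]$ satisfy $c\,\gamma_2(P)\le1$, and let $r\in(0,1)$.*

*(a) For every $t\in[\frac12,1)$, the target $M^{t,c}$ is a linear CKA map.*

*(b) A target with background $r^2$ and contrast at least $\frac{2r}{1+r}c$ is the linear CKA map of representations of width one on $2L+2$ inputs.*

*(c) A target with background $r^2$ and contrast at least $\frac2\pi\cdot\frac{2r}{1+r}c$ can be approximated to any accuracy by applying one subset translation to each of $2L$ arbitrary representations, provided $n$ is large enough.*

*(d) Take a fully connected ReLU network, $n\ge2L+2$ distinct inputs, and two disjoint lists of $L$ hidden layers, neither containing the first. Adding at most $n+1$ neurons per hidden layer brings their map arbitrarily close to the one in (b), without changing the function computed by the network.*

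## 5 Discussion and Conclusion

The freedom to manipulate CKA maps has a limit that comes from CKA itself, and for convex pictures we have found its leading term. Preserving the network's function costs nothing at this order if neurons may be added. Subset translations, the mechanism observed by Davari et al., are optimal up to a constant factor. Cor. 3 also bears on how maps are read: among polygons, blocks are the only shapes that can remain perfectly sharp at a fixed contrast at all depths, whatever the network has learned.

The results are asymptotic and do not give numerical predictions for the small maps in the original experiments. The impossibility results apply to any block of a map, including the whole symmetric map. The constructions place the picture between two separate lists of layers. We have not determined the sharp constant for nonconvex pictures, or for drawings that only need to be correct after thresholding.

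## Appendix A: Proofs

### A.1 CKA maps and the factorization norm

**Proof of Proposition 4.** Factor $cP_{ij}=\langle u_i,v_j\rangle$ with all norms at most one. Add one coordinate for the $u_i$ and another for the $v_j$ to make them unit vectors. Passing to their span, we may take them in $\mathbb R^{2L}$.

(a) We use the Clifford embedding going back to Tsirelson, as in Prakash et al. (2016). Take real symmetric, traceless, pairwise anticommuting matrices $G_1,\dots,G_{2L}$ of some order $D$ with $G_k^2=I$. Let $\beta=\sqrt{(1-t)/t}\le1$. For a unit vector $u$, the matrix $K(u)=I+\beta\sum_ku^{(k)}G_k$ is positive semidefinite, and

$$\operatorname{tr}K(u)K(v)=D(1+\beta^2\langle u,v\rangle).$$

Identify $\mathbb R^D$ with the mean-zero vectors in $\mathbb R^{D+1}$. The representations $K(u_i)^{1/2}$ and $K(v_j)^{1/2}$ are then centered, and their linear CKA is $t+(1-t)\langle u_i,v_j\rangle$.

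(b) Identify $\mathbb R^{2L+1}$ with the mean-zero vectors in $\mathbb R^{2L+2}$. Use the features $(\sqrt r,\sqrt{1-r}\,u_i)$ and $(\sqrt r,\sqrt{1-r}\,v_j)$. Their CKA is $(r+(1-r)cP_{ij})^2$. This is a target with background $r^2$ and contrast

$$\frac{2r(1-r)c+(1-r)^2c^2}{1-r^2}\ge\frac{2r}{1+r}c.$$

(c) Translate a proper nonempty subset by a distance tending to infinity. As in Davari et al., the normalized centered Gram matrix tends to the projection onto the subset's centered indicator. CKA therefore tends to the squared sample correlation of the indicators.

Choose membership signs independently for each input. With probability $r$, give all layers the same fair sign. Otherwise draw a standard Gaussian $g$ and use $\operatorname{sgn}\langle g,u_i\rangle$ and $\operatorname{sgn}\langle g,v_j\rangle$. By the hyperplane rounding identity (Goemans & Williamson, 1995), the sample correlations converge almost surely to $r+(1-r)\frac2\pi\arcsin(c)P_{ij}$. Now use $\arcsin c\ge c$ and the calculation in (b).

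(d) Choose a linear functional taking distinct values $s_1<\dots<s_n$ on the inputs. Add to the first layer $n$ ReLUs of this functional, with the $k$th threshold just below $s_k$. Their activation matrix is triangular and invertible. Copy them through the later layers with identity weights.

In each listed layer, one further neuron can now take any positive values on the inputs. Give it the feature from (b), padded with zeros to length $n$, plus a constant that makes it positive. Multiply it by a large factor, so that it dominates the centered Gram matrix. No added neuron feeds an original neuron or the output. ∎

**Lemma 5.** *Let $M_{ij}=t+(1-t)Q_{ij}$ satisfy (1), with $t<1$. For any weights $\mu,\nu$ as in (2),*

$$\|\widetilde Q\|_*\le1+3\|\widetilde Q\|_F.$$

*Consequently, every nonzero square $0/1$ matrix $P$ satisfies*

$$\gamma_2(P)-3\le1/c^*(P)\le\gamma_2(P).\tag{4}$$

**Proof.** Put $a=(\sqrt{\mu_i})_i$, $b=(\sqrt{\nu_j})_j$, $\bar u=\sum\mu_iu_i$ and $\bar v=\sum\nu_jv_j$. Let $Q^\circ=(I-aa^\top)\widetilde Q(I-bb^\top)$. The entries of $(1-t)Q^\circ$ are $\sqrt{\mu_i\nu_j}\langle u_i-\bar u,v_j-\bar v\rangle$. Since $\|XY^\top\|_*\le\|X\|_F\|Y\|_F$,

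$$(1-t)\|Q^\circ\|_*\le\sqrt{(1-\|\bar u\|^2)(1-\|\bar v\|^2)}\le1-\langle\bar u,\bar v\rangle=(1-t)(1-a^\top\widetilde Qb).$$

We have $|a^\top\widetilde Qb|\le\|\widetilde Q\|_F$. Also, $\widetilde Q-Q^\circ=aa^\top\widetilde Q+(I-aa^\top)\widetilde Qbb^\top$ is a sum of two matrices of rank at most one, each of trace norm at most $\|\widetilde Q\|_F$. This proves the first claim.

Taking $Q=cP$ and using (2) gives $c\,\gamma_2(P)\le1+3c$. The other half of (4) is Prop. 4(a). ∎

### A.2 The sawtooth matrix

Let $s$ be the odd, $1$-periodic function with $s(0)=0$ and $s(\theta)=\frac12-\theta$ on $(0,1)$. For $R\ge2$, let $S_R$ be the circulant $S_R(k,l)=s((k-l)/R)$, and put $|S_R|=(S_R^\top S_R)^{1/2}$. The following estimates are classical.

**Lemma 6.** *If $k,l$ have cyclic distance $d$ modulo $R$, then*

$$|S_R|(k,l)=\frac1\pi\ln\frac R{1+d}+O(1).$$

*Each of $\gamma_2(S_R)$, $\gamma_2(T_R)$ and $\|T_R\|_*/R$ equals $\frac1\pi\ln R+O(1)$. All implied constants are absolute.*

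**Proof.** The eigenvalues of $S_R$ have moduli $0$ and $\frac12|\cot(\pi h/R)|$ for $1\le h<R$. As $\cot u=1/u+O(1)$ on $(0,\pi/2]$,

$$|S_R|(k,l)=\frac1R\sum_{1\le h<R/2}\cot\frac{\pi h}R\cos\frac{2\pi hd}R=\frac1\pi\sum_{1\le h<R/2}\frac{\cos(2\pi hd/R)}h+O(1).$$

For $h\le R/(1+d)$ the cosine is $1+O(hd/R)$, so these terms of the last sum give $\ln\frac R{1+d}+O(1)$. The remaining terms give $O(1)$ by summation by parts.

Taking $d=0$ evaluates $\gamma_2(S_R)=\|S_R\|_*/R$. Finally, $T_R-S_R$ has entries $(k-l)/R+\frac12+\frac12\mathbf 1[k=l]$. Its $\gamma_2$ norm is at most $3$, and by (2) so is its trace norm divided by $R$. ∎

### A.3 The lower bound

Let $\Omega$ be convex, and let the open intervals $I_x,I_y$ be the projections of its interior. We identify the vertices of $G(\Omega)$ with $I_x\sqcup I_y$ and its edges with $\Gamma=\partial\Omega\cap(I_x\times I_y)$.

The set $\Gamma$ is the boundary with its contacts with the bounding box removed. It consists of at most four open arcs. Each is the graph of a strictly monotone convex or concave function on an open interval, and such a function is locally bi-Lipschitz. Locally, $\Omega$ lies on exactly one side of each arc.

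**Lemma 7.** *Let $1\le p<q(\Omega)$. There are a $p\times p$ matrix $A$ with $\gamma_2(A)=\pi\lambda_{p+1}$, a $p\times p$ matrix $B$ of zeros and ones, and a constant $C_0$ with the following property. Whenever $1\le m\le L/C_0$, there are disjoint row sets $\mathcal R_{ik}$ and disjoint column sets $\mathcal C_{jl}$, for $i,j\le p$ and $k,l\le m$, each of size at least $L/(C_0m)$, such that*

$$P_L=A_{ij}T_m(k,l)+B_{ij}\quad\text{on }\mathcal R_{ik}\times\mathcal C_{jl}.$$

**Proof.** Take an induced path $x_1,y_1,\dots,x_p,y_p$. Move its first vertex through a small interval $\Theta$ and follow the arcs containing its edges. This gives monotone bi-Lipschitz functions $x_i(\theta)$ and $y_j(\theta)$ on $\Theta$.

Shrink $\Theta$ so that the intervals $x_i(\Theta)$ are pairwise disjoint, as are the $y_j(\Theta)$. Because the path is induced, we can also arrange the following.

- If $x_i,y_j$ are not consecutive, the box $x_i(\Theta)\times y_j(\Theta)$ misses $\partial\Omega$.
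- If they are consecutive, a point $(x_i(\theta),y_j(\theta'))$ lies on $\partial\Omega$ exactly when $\theta=\theta'$.

For $\theta\ne\theta'$ we therefore have

$$\mathbf 1_\Omega(x_i(\theta),y_j(\theta'))=A_{ij}\mathbf 1[\theta>\theta']+B_{ij},$$

where $A_{ij}=\pm1$ on the edges of the path and $A_{ij}=0$ elsewhere. The signs on a path can be removed by negating rows and columns. Levene's theorem then gives $\gamma_2(A)=\pi\lambda_{p+1}$.

Cut $\Theta$ into $2m$ equal open intervals $\Theta_1<\dots<\Theta_{2m}$. Let $\mathcal R_{ik}$ index the grid points in $x_i(\Theta_{2k})$, and let $\mathcal C_{jl}$ index those in $y_j(\Theta_{2l-1})$. The bi-Lipschitz bounds give the required sizes. ∎

Choose one row and one column from each of these sets, obtaining a submatrix $P'$. Let $\mu,\nu$ attain (2) for $A$. Give row $(i,k)$ the weight $\mu_i/m$ and column $(j,l)$ the weight $\nu_j/m$. By Lemma 6,

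$$\|\widetilde{P'}\|_*\ge\gamma_2(A)\frac{\|T_m\|_*}m-\gamma_2(B)=\lambda_{p+1}\ln m-O_{\Omega,p}(1).\tag{5}$$

### A.4 The upper bound for finite order

**Lemma 8.** *If $q=q(\Omega)<\infty$, then $\gamma_2(P_L)\le\lambda_q\ln L+O_\Omega(1)$.*

**Proof.** Every component of $G(\Omega)$ is a path on at most $2q-1$ vertices or a cycle on at most $2q$ vertices.

*Cells.* Write the arcs of $\Gamma$ as graphs of homeomorphisms $h_e:D_e\to D'_e$ between open intervals. Let $Z$ be the union of the components of $G(\Omega)$ that contain an endpoint of some $D_e$ or $D'_e$. The set $Z$ is finite, and it cuts $I_x\sqcup I_y$ into finitely many open intervals, which we call cells. Each $h_e$ maps $Z\cap D_e$ onto $Z\cap D'_e$, so it maps cells onto cells. Joining each cell $X\subset D_e$ to $h_e(X)$ gives a finite bipartite multigraph of maximum degree two.

When a horizontal or vertical chord moves parallel to itself, its two ends travel around $\partial\Omega$ in opposite senses. A cycle of cells has even length, so the composition of the maps $h_e^{\pm1}$ around it is an increasing homeomorphism of a cell. All its orbits are finite, so it is the identity. In particular there are no double edges, since distinct arcs are disjoint.

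In each component $H$ of the cell graph, we can therefore parametrize all cells by a common $\theta\in(0,1)$ so that every $h_e$ preserves $\theta$. Fixing $\theta$ shows that $H$ is isomorphic to a component of $G(\Omega)$.

*Decomposition.* Let $X\subset I_x$ and $Y\subset I_y$ be cells, with parameters $\theta$ and $\theta'$. If they are not joined, then $\mathbf 1_\Omega$ is constant on $X\times Y$, and we put $A(X,Y)=0$. If they are joined, put $A(X,Y)=1$ when the side $\theta>\theta'$ lies in $\Omega$, and $A(X,Y)=-1$ otherwise. On the grid points in cells,

$$P_L=A(X,Y)\,\mathbf 1[\theta\ge\theta']+B+E.$$

Here $B$ is a $0/1$ matrix that is constant on each pair of cells, and $E$ is a $0/1$ matrix supported on $\Gamma$. Thus $\gamma_2(B)=O(1)$ and $\gamma_2(E)\le\sqrt2$. Only $O(1)$ nonzero rows and columns lie outside the cells, and each costs at most one.

Let $A_H$ be the restriction of $A$ to $H$. The first term is a direct sum of submatrices of the matrices $A_H\otimes T_{2L}$. By Lemma 6, it remains to show that $\gamma_2(A_H)\le\pi\lambda_q$.

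*Signs.* Let $\alpha_X,\beta_Y\in\{\pm1\}$ be the directions in which $x$ and $y$ move as the parameter increases. For joined cells, let $o_{XY}=1$ if the corresponding boundary point moves counterclockwise, and $o_{XY}=-1$ otherwise. The body lies to the left of its counterclockwise boundary, which gives

$$A(X,Y)=-\alpha_X\beta_Y\,o_{XY}.$$

By the observation about chords, $o_{XY}$ alternates along $H$. If $H$ is a $2r$-cycle, then $A_H$ is, up to row and column signs, the identity minus the cyclic shift of order $r$. Since $r\le q$,

$$\gamma_2(A_H)=\frac1r\sum_{k=0}^{r-1}2\sin\frac{\pi k}r=\pi\lambda_r\le\pi\lambda_q.$$

If $H$ is a path, then up to signs $A_H$ is a submatrix of the same circulant with $r=q$. ∎

### A.5 The uniform upper bound

**Lemma 9.** *Inequality (3) holds.*

**Proof.** All implied constants in this proof are absolute.

*Step 1: general position.* Replace $\Omega$ by a strictly convex body that contains it in its interior and contains no further grid point. This leaves $P_L$ unchanged, and no grid point now lies on $\partial\Omega$. Discard the grid lines that miss the interior, since they give zero rows or columns.

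Let $\sigma$ exchange the ends of each vertical chord, and let $\tau$ exchange the ends of each horizontal chord. Both are orientation-reversing involutions of $\partial\Omega$. Each has two fixed points and exchanges the two arcs between them. Let $F$ be the set of these at most four fixed points, and put $U=\tau\sigma$. Move the remaining grid lines slightly, without changing $P_L$, so that the ends of their chords avoid the countable set $\bigcup_{k\in\mathbb Z}U^kF$.

*Step 2: the intersection form.* Let $f,g$ be finitely supported signed measures on $\partial\Omega$, each of total mass zero. Choose an injection $\varphi$ of the union of their supports into $\mathbb R/\mathbb Z$ that preserves counterclockwise order. Put

$$\omega(f,g)=\sum_{z,w}f(z)g(w)\,s(\varphi(z)-\varphi(w)).$$

For $z\ne z'$, let $\chi$ equal $1$ on the open counterclockwise arc from $z$ to $z'$, $\frac12$ at its ends, and $0$ elsewhere. The definition of $s$ gives

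$$\omega(\delta_z-\delta_{z'},\delta_w-\delta_{w'})=\chi(w')-\chi(w).\tag{6}$$

By bilinearity, $\omega$ does not depend on $\varphi$. Since $s$ is odd, pushing both measures forward by $\tau$ negates $\omega$, while pushing both forward by $U$ preserves it.

For a row $x$, let $z_x$ be the bottom end of its vertical chord. For a column $y$, let $w_y$ be the left end of its horizontal chord. Set

$$f_x=\delta_{z_x}-\delta_{\sigma z_x},\qquad g_y=\delta_{w_y}-\delta_{\tau w_y}.$$

By (6), $\omega(f_x,g_y)=P_L(x,y)$. As $\sigma f_x=-f_x$ and $\tau g_y=-g_y$,

$$\omega(Uf_x,g_y)=-\omega(\sigma f_x,\tau g_y)=-P_L(x,y).$$

Hence $P_L(x,y)=\frac12\omega((1-U)f_x,g_y)$.

*Step 3: a square root.* Splitting by a power-series square root is a familiar device for triangular matrices (see Fichtenberger et al., 2023). Here we apply it to the billiard map. Write $\sqrt{1-\zeta}=\sum_{k\ge0}a_k\zeta^k$. Then $\sum_k|a_k|=2$ and $\sum_{k>N}|a_k|=O(N^{-1/2})$.

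Take $N=\lceil\ln^2L\rceil$ and $a(\zeta)=\sum_{k\le N}a_k\zeta^k$. The coefficients of $1-\zeta-a(\zeta)^2$ have $\ell^1$ norm $O(N^{-1/2})$.

For each $k$, the matrix $(\omega(U^kf_x,g_y))_{x,y}$ involves at most $4L$ boundary points. Placing them at multiples of $1/(4L)$ writes it as a signed sum of four submatrices of $S_{4L}$. Its $\gamma_2$ norm is therefore $O(\ln L)$. Using the $U$-invariance of $\omega$, we obtain

$$P_L(x,y)=\tfrac12\,\omega\big(a(U)f_x,\;a(U^{-1})g_y\big)+E(x,y),\qquad\gamma_2(E)=O(1).\tag{7}$$

*Step 4: coordinates on the boundary.* We now choose one injection $\varphi$ for all the points in (7). Let $V$ be the set of the at most $4L$ chord ends, and define the measures

$$\mathfrak m_0=\sum_{z\in V}\delta_z+L\sum_{z\in F}\delta_z,\qquad\mathfrak m=\sum_{k\in\mathbb Z}2^{1-|k|/N}U^k\mathfrak m_0.$$

The total mass of $\mathfrak m$ is $O(NL)$. For $|k|\le N$:

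1. Each point of $U^kV$ has mass at least $1$.
2. Each point of $U^kF$ has mass at least $L$.
3. Applying $U^k$ changes the mass of any set by a factor between $\frac12$ and $2$.

Write $(z,z']$ for a half-open counterclockwise arc, empty if $z=z'$. Put $R=\lfloor\mathfrak m(\partial\Omega)\rfloor+1$, fix a boundary point $z_0$ of mass zero, and set

$$\varphi(z)=\frac{\lfloor\mathfrak m((z_0,z])\rfloor}{R}\qquad\text{for }z\in\bigcup_{|k|\le N}U^kV.$$

By property 1, $\varphi$ is injective and preserves cyclic order. Let $d(z,z')=\min\{\mathfrak m((z,z']),\mathfrak m((z',z])\}$. The cyclic distance between $R\varphi(z)$ and $R\varphi(z')$ is $d(z,z')+O(1)$. By Lemma 6, the corresponding entry of $|S_R|$ is $\Lambda(z,z')+O(1)$, where

$$\Lambda(z,z')=\frac1\pi\ln\frac R{1+d(z,z')},\qquad0\le\Lambda(z,z')\le\frac{\ln R}\pi.$$

Use $\varphi$ to regard the measures in (7) as vectors in $\mathbb R^R$. Since $S_R$ is normal, $S_R=|S_R|^{1/2}W|S_R|^{1/2}$ for a contraction $W$. The main term of (7) is thus $\langle u_x,Wv_y\rangle$, where

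$$u_x=2^{-1/2}|S_R|^{1/2}a(U)f_x,\qquad v_y=2^{-1/2}|S_R|^{1/2}a(U^{-1})g_y.$$

*Step 5: the lengths of the vectors.* Write $z=z_x$. Since $\sum_k|a_k|\le2$,

$$\|u_x\|^2=\frac12\sum_{k,l=0}^Na_ka_l\Big[\Lambda(U^kz,U^lz)+\Lambda(U^k\sigma z,U^l\sigma z)-2\Lambda(U^kz,U^l\sigma z)\Big]+O(1).\tag{8}$$

Consider the third term. As $\sigma U^{-k}=U^k\sigma$, the point $U^l\sigma z$ is the image of $U^kz$ under $U^{k+l}\sigma$. Let $h=\lfloor(k+l)/2\rfloor\le N$. According to the parity of $k+l$, this involution equals $U^h\sigma U^{-h}$ or $U^h\tau U^{-h}$. Its two fixed points lie in $U^hF$, and by Step 1 neither is $U^kz$. Each open arc between $U^kz$ and $U^l\sigma z$ therefore contains one of them. Property 2 gives $d(U^kz,U^l\sigma z)\ge L$. The third term contributes $O(\ln(R/L))=O(\ln N)$ to (8).

For the first term, property 3 gives $\Lambda(U^kz,U^lz)=\Lambda(z,U^{|k-l|}z)+O(1)$. Hence

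$$\sum_{k,l=0}^Na_ka_l\Lambda(U^kz,U^lz)=\sum_{|h|\le N}b_h\Lambda(z,U^{|h|}z)+O(1),$$

where the $b_h$ are the Fourier coefficients of $|a(e^{i\theta})|^2$. This sequence is within $O(N^{-1/2})$ in $\ell^1$ of the Fourier coefficients of $|1-e^{i\theta}|$, which are

$$\frac4{\pi(1-4h^2)},\qquad h\in\mathbb Z.$$

These are negative for every $h\ne0$, and $\Lambda\ge0$. The sum is therefore at most

$$\frac4\pi\cdot\frac{\ln R}\pi+O(N^{-1/2}\ln R)+O(1)=\frac4{\pi^2}\ln L+O(\ln\ln L).$$

The second term of (8) is treated in the same way, with $\sigma z$ in place of $z$. So $\|u_x\|^2\le\frac4{\pi^2}\ln L+O(\ln\ln L)$.

Exchanging $\sigma$ and $\tau$ replaces $U$ by $U^{-1}$ and leaves $\mathfrak m$ unchanged. The same bound thus holds for $\|v_y\|^2$. Together with (7), this proves (3). ∎

### A.6 Proofs of the main results

**Proof of Theorem 1.** By (4), it suffices to estimate $\gamma_2(P_L)$. The upper bounds are Lemmas 8 and 9. Taking $m=\lfloor L/C_0\rfloor$ in (5) gives

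$$\gamma_2(P_L)\ge\lambda_{p+1}\ln L-O_{\Omega,p}(1)\qquad(1\le p<q).$$

For $2\le q<\infty$, take $p=q-1$. For $q=\infty$, divide by $\ln L$, let $L\to\infty$, and then let $p\to\infty$. For $q=1$ the lower bound is trivial. ∎

**Proof of Theorem 2.** *Upper bounds.* Put $L_0=\lfloor L_*^{1-\varepsilon/2}\rfloor$. By Thm. 1, for each $\eta>0$ there is $C_\eta$ such that $\gamma_2(P_L)\le(\lambda_q+\eta)\ln L+C_\eta$ for all $L$. Choosing $\eta$ and then $c$ small gives $c\,\gamma_2(P_L)\le1$ for all $L\le L_0$. For these $L$, Prop. 4(a) gives $\ell_L(c)=0$.

For $L>L_0$, start from an exact drawing of depth $L_0$. On each axis, give layer $i$ the representation of layer $\lceil iL_0/L\rceil$. An entry can be wrong only if its closed square in the grid of side $1/L_0$ meets $\partial\Omega$. The boundary has length at most four, so there are $O(L_0)$ such squares. Each accounts for $O(L^2/L_0^2)$ entries. Hence $\ell_L(c)=O(1/L_0)$, which is at most $L_*^{-1+\varepsilon}$ for small $c$.

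*Lower bound.* Choose $1\le p<q$ with $(1+\varepsilon/2)\lambda_{p+1}>\lambda_q$, and put $m=\lfloor L_*^{1+\varepsilon/2}\rfloor$. For small $c$, Lemma 7 applies to every $L\ge L_*^{1+\varepsilon}$. Write an arbitrary CKA map entrywise as $M=t+(1-t)(cP_L+E)$.

Choose the rows and columns of $P'$ independently and uniformly from their sets, and let $E'$ be the matching submatrix of $E$. A given entry is selected with probability at most $(C_0m/L)^2$, and it then has weight at most $m^{-2}$. Some choice therefore satisfies

$$\|\widetilde{E'}\|_F^2\le\frac{C_0^2}{L^2}\sum_{i,j}E_{ij}^2.\tag{9}$$

Apply Lemma 5 to $Q=cP'+E'$. Using (5) and $\|\widetilde{E'}\|_*\le\sqrt{pm}\,\|\widetilde{E'}\|_F$, we get

$$(3+\sqrt{pm})\,\|\widetilde{E'}\|_F\ge c\lambda_{p+1}\ln m-1-O(c).$$

As $c\to0$, the right side tends to $(1+\varepsilon/2)\lambda_{p+1}/\lambda_q-1>0$. By (9), $L^{-2}\sum E_{ij}^2\ge\delta/m$ for some $\delta>0$ that does not depend on $c$, $L$ or $M$. Finally, $\ln\cosh x\ge x^2/4$ for $|x|\le2$. For small $c$, this gives

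$$\ell_L(c)\ge\frac{(1-t)^2\delta}{4m}\ge L_*^{-1-\varepsilon}.\qquad∎$$

**Proof of Corollary 3.** If all sides are axis-parallel, then $P_L$ has boundedly many distinct rows, so $\gamma_2(P_L)=O(1)$.

Otherwise, apply the proof of Lemma 7 with $p=1$ near an interior point of a slanted side. That argument is local, and it gives $\gamma_2(P_L)\ge\frac1\pi\ln L-O(1)$. In the other direction, each row of $P_L$ changes value a bounded number of times. So $P_L$ is a sum of boundedly many matrices whose rows are zero or signed rows of $T_L$, and $\gamma_2(P_L)=O(\ln L)$. Both conclusions now follow from (4). ∎
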